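# Eigenvalue Clipping Creates a Hidden Interpolation Peak in Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear meta-learning one can keep all $d$ feature directions and weight them by an estimated task covariance, instead of truncating to $r$ directions. The standard moment estimate is indefinite, so its negative eigenvalues are clipped to zero. We show that this step limits what can be proved for the full-dimensional method.

Consider the noiseless Gaussian model with a fixed rank-$r$ task spectrum and a fixed batch size $m$. Let $d\to\infty$, with $n\gg d^3$ training tasks and $t=d/2$ samples from the new task. The error of the full-dimensional method, divided by that of truncation, is asymptotically distributed as
$$\frac{\pi d}{4|Z|\sqrt{\log d}},\qquad Z\sim\mathcal N(0,1),$$
however fast $n$ grows. The ratio is bounded in probability if $t/d$ tends to any other point of $(0,1)$. Both statements allow a spectral tail of trace $\tau$ when $n\tau^2\to0$ and $r\ge m+4$.

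For every positive definite task covariance and every $t<d$, we also show that training almost surely passes through the interpolation threshold. Finally, we prove an upper bound for general positive semidefinite weights. In the regime above, it shows that a data-driven shift of the eigenvalues removes the peak.

## 1 Introduction

A meta-learner uses many small regression tasks to prepare for a new one. When the task vectors lie near an $r$-dimensional subspace, a standard method estimates that subspace from a moment matrix and runs least squares inside it [Kong et al., 2020, Tripuraneni et al., 2020, Niu et al., 2024].

[Anonymous, 2021], which we call the source paper, proposes to skip the truncation. It keeps $R=d$ directions, weights each by the square root of its estimated eigenvalue, and takes the minimum-norm least squares solution. It argues that this is no worse than $R=r$, and that the choice to avoid is $R=t$. For an estimated covariance, its Theorem 3.3 carries an extra term $\Delta_0^2d^2$, where $\Delta_0$ is the error in the covariance square root.

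The closest later work is [Sun et al., 2021]. It optimizes the weights in a proportional limit, constrains them for robustness, and notes that a poor covariance estimate favors a smaller $R$. [Njaradi et al., 2026] study the best size of a projected representation. For given weights, the peak at $R=t$ is well understood [Hastie et al., 2019, Belkin et al., 2020, Wu and Xu, 2020]. Further peaks can come from nonlinear features [d'Ascoli et al., 2020], from an interpolating source task [Dar and Baraniuk, 2020], or from zeros in the design [Huang et al., 2026].

We ask whether the source paper's analysis can be improved to show that its algorithm with $R=d$ is within a constant factor of truncation. It cannot, even for exactly low-rank tasks and arbitrarily accurate covariance estimates. The algorithm gives weight zero to every negative eigenvalue. Estimation noise makes about half of the eigenvalues negative, so the representation actually used has dimension close to $d/2$. Eigenvalue repulsion keeps it within order $\sqrt{\log d}$ of that value. The case $d=2t$, which the source paper's Remark 3.3 uses to contrast $R=d$ with $R=t$, is therefore itself at an interpolation peak. We know of no earlier analysis of this effect.

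**Contributions:**

We determine the location, width and limiting height of this peak (Theorem 3.1). The result is for a fixed leading spectrum and batch size, $n\gg d^3$, and a zero or suitably small spectral tail. We then give finite-sample results on the dimension that survives clipping (Theorem 3.4). Lastly, we bound the error of general positive semidefinite weights (Theorem 3.5) and derive a repair (Corollary 3.6).

Section 2 defines the model, and Section 3 states the theorems. Section 4 gives examples, one of which attains the term $\Delta_0^2d^2$. Complete proofs are in the supplement.

## 2 Problem formulation

We use the source paper's model with one fresh task per batch. Labels are noiseless throughout.

**Definition 2.1** ***Tasks and data.*** A task is $\beta\sim\mathcal N(0,\Sigma)$, where $\Sigma\in\mathbb R^{d\times d}$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$. Its samples are $(x,y)$ with independent $x\sim\mathcal N(0,I_d)$ and $y=x^\top\beta$. There are $n$ independent training tasks, each with $m=2h$ samples. An independent meta-test task has $t$ samples, with design $X\in\mathbb R^{t\times d}$. We write $\tau=\sum_{i>r}\lambda_i$.

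**Definition 2.2** ***Moment estimator.*** Let $u_j$ and $v_j$ be the averages of $yx$ over the two halves of batch $j$. Set
$$\hat M=\frac1{2n}\sum_{j=1}^n(u_jv_j^\top+v_ju_j^\top).$$
This is the source paper's estimator, scaled so that $\mathbb E\hat M=\Sigma$. Its eigenvalues are $\hat\lambda_1\ge\dots\ge\hat\lambda_d$, and $\hat M_+$ is its positive part. For a symmetric matrix $A$, the *index* $N(A)$ is its number of positive eigenvalues.

**Definition 2.3** ***Generalization error.*** A shaping matrix $B$ gives the estimate $\hat\beta=B(XB)^\dagger X\beta$. This depends on $B$ only through the weight matrix $W=BB^\top$:
$$\hat\beta=P\beta,\qquad P=WX^\top(XWX^\top)^\dagger X.$$
The error, averaged over the new task, is
$$\mathcal E(W)=\mathbb E_\beta\|\hat\beta-\beta\|^2=\|(I-P)\Sigma^{1/2}\|_F^2.$$
It is random through $X$ and $W$.

> **Algorithm 1** Representation learning [Anonymous, 2021]
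>
> **Input:** training batches, meta-test data $(X,y)$, dimension $R$.
> 1. Compute $\hat M$ and its top $R$ eigenvectors $\hat U_R$.
> 2. Set $B=\hat U_R\,\mathrm{diag}\big(\sqrt{\max\{0,\hat\lambda_i\}}\big)_{i\le R}$.
> 3. Return $\hat\beta=B(XB)^\dagger y$.

We write $\mathcal E_R$ for its error. In particular, $\mathcal E_d=\mathcal E(\hat M_+)$.

**Definition 2.4** ***Truncated and discarded energy.*** Let $W\succeq0$ have eigenvalues $w_1\ge\dots\ge w_d$. Let $\Pi_r$ project onto its top $r$ eigenvectors and let $\Pi$ project onto its range. Define
$$\mathcal T=\operatorname{tr}((I-\Pi_r)\Sigma),\qquad \mathcal D=\operatorname{tr}((I-\Pi)\Sigma).$$

**Definition 2.5** ***Low-rank regime.*** The integers $r,m$ and the eigenvalues $\lambda_1,\dots,\lambda_r>0$ are fixed, while $d\to\infty$ and $n/d^3\to\infty$. In addition, one of the following holds:

1. $\tau=0$;
2. $r\ge m+4$ and $n\tau^2\to0$.

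The first case places no upper limit on $n$. The second places no condition on the shape of the tail.

The symbols $O_P$ and $o_P$ denote boundedness and convergence to zero in probability, and $\Rightarrow$ denotes convergence in distribution. In a ratio of chi-square variables, numerator and denominator are independent.

## 3 Main theorems

### 3.1 The hidden peak ($R=d$, $t\approx d/2$)

**Theorem 3.1** *Consider the low-rank regime of Definition 2.5.*

*(a) If $\pi(t-d/2)/\sqrt{\log d}\to\zeta\in\mathbb R$, then*
$$\frac{\sqrt{\log d}}{d}\cdot\frac{\mathcal E_d}{\mathcal E_r}\ \Rightarrow\ \frac{\pi}{4|Z-\zeta|},\qquad Z\sim\mathcal N(0,1).$$

*(b) If $t/d\to\gamma\in(0,1)$ and $\gamma\ne1/2$, then $\mathcal E_d/\mathcal E_r=O_P(1)$.*

In this regime, a constant-factor comparison with truncation thus holds at every aspect ratio except one. At that ratio it fails by a factor nearly linear in $d$. When $\tau=0$, more training data shrinks both errors but leaves the limit law unchanged.

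Two lemmas explain the result. The first shows that a rank close to $t$ amplifies the discarded energy, whatever the nonzero weights are. It combines the inverse-Wishart calculation of [Belkin et al., 2020] with the minimum-norm comparison of [Muthukumar et al., 2020].

**Lemma 3.2** *Fix $W\succeq0$ of rank $N\ge1$. Put $k=|N-t|$ and $\ell=\min\{N,t\}$. Then*
$$\mathcal E(W)\ge\mathcal D(1+\bar\xi),$$
*with equality if $N\le t$. Here $\bar\xi$ is a convex combination, with deterministic coefficients, of variables each distributed as $\chi^2_\ell/\chi^2_{k+1}$. If $\ell\ge3$, then $\bar\xi\ge\delta(\ell-2)/(k+1)$ with probability at least $1-\delta$.*

The second collects known facts about the Gaussian orthogonal ensemble (GOE).

**Lemma 3.3** *Let $V=(G+G^\top)/\sqrt{2p}$, where $G$ is a standard Gaussian $p\times p$ matrix, and let $p\to\infty$.*

1. *([O'Rourke, 2010]; see [Dallaporta and Vu, 2011, Thm. 7]) $\pi(N(V)-p/2)/\sqrt{\log p}\Rightarrow Z$.*
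2. *([Aizenman et al., 2017, Thm. 1]) $\mathbb P(\|V^{-1}\|_F\ge sp)\le C/s$ for $s\ge1$.*
3. *([Erdős et al., 2012, Thm. 2.2]) The extreme eigenvalues tend to $\pm2$ in probability. With probability tending to one, simultaneously for all $x$, the number of eigenvalues at most $x$ is within $p^{1/4}$ of $p\int_{-\infty}^x(2\pi)^{-1}\sqrt{(4-z^2)_+}\,dz$.*

We sketch the proof of Theorem 3.1(a). The block of $\hat M$ orthogonal to the leading task directions is close in total variation to a scaled GOE matrix. Hence $k\approx|Z-\zeta|\sqrt{\log d}/\pi$. Its negative eigenspace is nearly independent of the subspace estimation error, so clipping discards half of the truncated energy: $\mathcal D\approx\mathcal T/2\approx\mathcal E_r/2$. Finally, the small positive eigenvalues are spread evenly enough to make Lemma 3.2 asymptotically exact when $N>t$ as well. This gives $\mathcal E_d\approx t\mathcal D/k$.

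### 3.2 Finitely many training tasks

The index is close to $d/2$ long before the GOE approximation applies.

**Theorem 3.4**

*(a) Suppose that $r<d$, $\lambda_r>0$ and $2n\ge d-r$, and that either $\tau=0$ or $r\ge m+4$. For every $s>0$,*
$$\mathbb P\big(|N(\hat M)-d/2|>r/2+s\sqrt d\big)\le2e^{-2s^2}+C\sqrt n\,\tau,$$
*where $C$ depends only on $r,m,\lambda_r$.*

*(b) Let $\Sigma\succ0$ and $1\le t<d$, and add training batches one at a time. Almost surely there is an $n$ with $N(\hat M)=t$. At the first such $n$, conditionally on the training data, $\mathbb E\,\mathcal E_d=\infty$. If also $t\ge3$, then with conditional probability at least $1-\delta$,*
$$\mathcal E_d\ge\delta(t-2)\sum_{i>t}\lambda_i.$$

Part (b) needs no low-rank assumption. One batch raises the index by at most one, so the index cannot pass from $0$ to $d$ without visiting $t$.

### 3.3 General weights and shifted eigenvalues

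**Theorem 3.5** *Let $1\le r\le t-2$ and $r<d$. Fix $W\succeq0$ with $w_r>0$, and put*
$$\omega=w_{r+1}+\frac r{t-r-1}\sum_{i>r}w_i.$$
*For every $\Sigma$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(W)\le\frac C{\delta^2}\left(\min\Big\{t,\frac\omega{w_d}\Big\}\mathcal T+\frac{\omega^2}{w_r^2}\operatorname{tr}\Sigma\right).$$
*Here $C$ is absolute, and $\omega/w_d$ is read as $\infty$ when $w_d=0$.*

For $W=\hat M_+$ in Theorem 3.1(a), the second term is $O_P(\mathcal T)$. Clipping therefore comes within a factor $\sqrt{\log d}$ of the largest amplification this theorem allows. The other branch of the minimum suggests the familiar remedy of adding a multiple of the identity.

**Corollary 3.6**

*(a) In the low-rank regime, let $t/d\to\gamma\in(0,1)$, with $\gamma=1/2$ allowed. Then $\mathcal E(\hat M_++|\hat\lambda_d|I)/\mathcal E_r=O_P(1)$.*

*(b) Let $1\le r\le t-2$ and $r<d$. Fix matrices with $BB^\top=\hat M_+$, $B_0B_0^\top=\Sigma$ and $\|B-B_0\|\le\Delta_0$. Then*
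$$\mathbb E_X\,\mathcal E(\hat M_++\Delta_0^2I)\le\frac{2(t-1)}{t-r-1}\,(2\tau+3\Delta_0^2d).$$

The shift in (a) requires no knowledge of $r$. When $\Delta_0$ is known and $t\ge2r+1$, the shift in (b) replaces the source paper's $\Delta_0^2d^2$ by $\Delta_0^2d$.

## 4 Examples

The following examples are analytical.

**Truncation has converged, but clipping has not.** Take $r=10$, $m=2$, $t=d/2$ and $\Sigma=\mathrm{diag}(I_{10},\sigma^2I)$ with $\tau=d^{-3}$. Let $d^4\ll n\ll d^6$. Proposition C.2 and (D.1) give $\mathcal E_r/\tau\to1$ in probability. Weighting by the true covariance has expected error at most $(1+o(1))\tau$, by Lemma A.1. Throughout this range of $n$, Theorem 3.1 shows that $\mathcal E_d$ has order $\tau d/\sqrt{\log d}$.

**The term $\Delta_0^2d^2$ is attained.** Let $d=2t$, $t\ge3$, $r<t$ and $0<\sigma<1$. Take
$$\Sigma=\mathrm{diag}(I_r,\sigma^2I_{d-r}),\qquad \hat M=\mathrm{diag}(I_r,\sigma^2I_{t-r},-\sigma^2I_t).$$
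Then $\Delta_0=\sigma$, and the source paper's Theorem 3.3 has a right-hand side of order $\sigma^2d^2$. Here $N=t$ and $\mathcal D=t\sigma^2$. Lemma 3.2 gives $\mathcal E_d\ge\delta t(t-2)\sigma^2$ with probability at least $1-\delta$.

This example also rules out that theorem's confidence $1-e^{-\Omega(r)}$, when the theorem is read for a fixed $\hat M$. Let $X_1$ be the first $t$ columns of $X$ and put $F=\|X_1^{-1}\|_F^2$. For an independent standard Gaussian $g$, the variable $\xi=\|X_1^{-1}g\|^2\sim\chi_t^2/\chi_1^2$ has conditional mean $F$. So, for an absolute $c\in(0,1)$ and all $u,K\ge1$,
$$c/\sqrt u\le\mathbb P(\xi>ut)\le\mathbb P(F>Kt)+K/u.$$
Taking $u=(2K/c)^2$ gives $\mathbb P(F>Kt)\ge c^2/(4K)$. By (A.1) and (A.2) below, $\mathcal E_d\ge Kt^2\sigma^2/2$ with probability at least $c^2/(48K)$, whatever $r$ is.

**The factor $t/\delta^2$ is necessary.** Let $d>t$ and $0<\lambda<1$. Take $\Sigma=\mathrm{diag}(I_r,\lambda,0,\dots,0)$ and $W=\mathrm{diag}(I_r,0,\eta I_{t-r},0,\dots,0)$. Then $\mathcal T=\lambda$ and $\mathcal E(W)\sim\lambda(1+\chi_t^2/\chi_1^2)$. The second term of Theorem 3.5 vanishes as $\eta\to0$.

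## 5 Conclusion and discussion

The dimension that governs Algorithm 1 at $R=d$ is the index of the moment estimator. In the low-rank regime this index stays near $d/2$, and at $t=d/2$ the algorithm loses a factor of order $d/\sqrt{\log d}$ to truncation. A sharper analysis cannot remove this loss, but shifting the eigenvalues can.

Our results assume Gaussian isotropic inputs, noiseless labels and no ridge penalty. The exact law also needs $n\gg d^3$. For smaller $n$ we locate the index only to within order $\sqrt d$, and the height of the peak there remains open.

---

# Supplementary material

## A Fixed weights

We use three standard Gaussian facts.

- If $S$ is an $\ell\times\ell$ Wishart matrix with identity scale and $\nu\ge\ell$ degrees of freedom, and $z$ is an independent standard Gaussian vector, then $z^\top S^{-1}z\sim\chi_\ell^2/\chi^2_{\nu-\ell+1}$. Its mean is $\ell/(\nu-\ell-1)$ when $\nu\ge\ell+2$.
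- The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ [Vershynin, 2010, Cor. 5.35].
- A positive semidefinite quadratic form $q$ in centered Gaussians has $\mathbb Eq^2\le3(\mathbb Eq)^2$. The Paley–Zygmund inequality then gives
$$\mathbb P(q\ge\tfrac12\mathbb Eq)\ge\tfrac1{12}.\tag{A.1}$$

**Proof of Lemma 3.2.** Let $Q$ and $Q_\perp$ be orthonormal bases of the range and kernel of $W$. Put
$$W_1=Q^\top WQ,\quad X_1=XQ,\quad X_2=XQ_\perp,\quad C_1=Q^\top\Sigma^{1/2},\quad C_2=Q_\perp^\top\Sigma^{1/2}.$$
Then $X_1,X_2$ are independent standard Gaussian matrices, and $\|C_2\|_F^2=\mathcal D$.

Let $J$ be the projection onto $\ker X_1$ that is orthogonal for the inner product given by $W_1^{-1}$. It is zero if $N\le t$. The least squares solutions form the affine space $X_1^\dagger y+\ker X_1$. The algorithm selects the one of smallest $W_1^{-1}$-norm, so $\hat\beta=Q(I-J)X_1^\dagger y$.

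We have $(I-J)X_1^\dagger X_1=I-J$, and the ranges of $J$ and $X_1^\dagger$ are orthogonal. Therefore
$$\mathcal E(W)=\mathcal D+\|X_1^\dagger X_2C_2\|_F^2+\|J(C_1+X_1^\dagger X_2C_2)\|_F^2.\tag{A.2}$$

By the singular value decomposition of $C_2$, the middle term is $\mathcal D\bar\xi$. Here $\bar\xi$ is a convex combination of variables $\|X_1^\dagger g_i\|^2$, with $g_i$ standard Gaussian and independent of $X_1$. Each has law $\chi_\ell^2/\chi^2_{k+1}$ by the first fact. Convexity gives $\mathbb E\bar\xi^{-1}\le(k+1)/(\ell-2)$, and Markov's inequality completes the proof. ∎

The next lemma is a form of the randomized range-finder bound of [Halko et al., 2011].

**Lemma A.1** *In the setting of Theorem 3.5, let $W_X=(I-P)W(I-P)^\top$. Then*
$$\mathbb E\|W_X\|\le\omega,\qquad \mathbb E\operatorname{tr}W_X\le\frac{t-1}{t-r-1}\sum_{i>r}w_i,$$
*and*
$$\|(I-P)\Pi_r\Sigma^{1/2}\|_F^2\le\|W_X\|^2\operatorname{tr}\Sigma/w_r^2.\tag{A.3}$$

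**Proof.** Let $\Pi_0$ project orthogonally onto $\ker(XW^{1/2})$. Then $(I-P)W^{1/2}=W^{1/2}\Pi_0$, so
$$W_X=W^{1/2}\Pi_0W^{1/2}=(I-P)W.$$
Thus $(I-P)\Pi_r=W_XW^\dagger\Pi_r$, which gives (A.3).

For every $d\times t$ matrix $L$ we have $(I-LX)W^{1/2}\Pi_0=W^{1/2}\Pi_0$. Hence $W_X\preceq(I-LX)W(I-LX)^\top$. Let $U_r$ contain the top $r$ eigenvectors of $W$. Take $L=U_r(XU_r)^\dagger$ and put $W_\perp=(I-\Pi_r)W$. Then
$$(I-LX)W^{1/2}=W_\perp^{1/2}-LXW_\perp^{1/2},$$
and the two terms have orthogonal ranges. Since $XU_r$ and $XW_\perp^{1/2}$ are independent,
$$\mathbb E\|LXW_\perp^{1/2}\|_F^2=\frac{r}{t-r-1}\operatorname{tr}W_\perp.$$
Both expectation bounds follow. ∎

## B The error near the threshold

For weights of rank $N$, define
$$\varrho(W)=\frac{\sum_{i\le N}w_i^{-2}}{\big(\sum_{i\le N}w_i^{-1}\big)^2}.$$

**Proposition B.1** *Fix $r$, and let $t\to\infty$ with $d=O(t)$. Consider deterministic sequences $W,\Sigma$ with $\mathcal D>0$. Put $k=|N-t|$ and suppose that*
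$$k\to\infty,\quad k=o(t),\quad k^2\varrho\to0,\quad \mathcal T=O(\mathcal D),\quad (w_{r+1}/w_r)^2\operatorname{tr}\Sigma=O(\mathcal D).$$
*Then $\mathcal E(W)=(1+o_P(1))\,t\mathcal D/k$.*

**Proof.** Let $\xi\sim\chi_\ell^2/\chi_{k+1}^2$. The nonnegative variable $k\xi/t$ tends to one in probability, and its mean tends to one. It therefore converges in $L^1$, and so does the convex combination $k\bar\xi/t$. The first two terms of (A.2) thus sum to $(1+o_P(1))t\mathcal D/k$.

It remains to show that the third term is $o_P(t\mathcal D/k)$ when $N>t$. The kernel of $X_1$ is a uniformly random $k$-dimensional subspace. So $J$ has the law of
$$Y(Y^\top W_1^{-1}Y)^{-1}Y^\top W_1^{-1},$$
where $Y$ is a standard Gaussian $N\times k$ matrix. With $a=\operatorname{tr}W_1^{-1}$,
$$\mathbb E\|a^{-1}Y^\top W_1^{-1}Y-I\|_F^2=k(k+1)\varrho\to0.$$
Also $\|Y\|^2=O_P(t)$ and $\mathbb E\|W_1^{-1}Y\|_F^2=ka^2\varrho$. Consequently
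$$\|J\|_F^2=O_P(tk\varrho)=o_P(t/k).\tag{B.1}$$

Split $C_1=Q^\top\Pi_r\Sigma^{1/2}+Q^\top(I-\Pi_r)\Sigma^{1/2}$. We have $QJQ^\top\Pi_r=(I-P)\Pi_r$ and $\omega=O(w_{r+1})$. Lemma A.1 and (B.1) give
$$\|JC_1\|_F^2\le O_P(\mathcal D)+2\|J\|^2\mathcal T=o_P(t\mathcal D/k).$$

Finally, condition on $\ker X_1$, which determines $J$. This kernel is independent of $X_1X_1^\top$. By rotation invariance within the row space, the conditional mean of $X_1^\dagger X_1^{\dagger\top}$ is the row-space projector divided by $k-1$. Hence
$$\mathbb E\big[\|JX_1^\dagger X_2C_2\|_F^2\,\big|\,\ker X_1\big]\le\frac{\mathcal D\|J\|_F^2}{k-1}.$$
Conditional Markov and (B.1) finish the proof. ∎

## C The spectrum of the moment estimator

By rotation invariance, take $\Sigma=\mathrm{diag}(\Lambda,\Lambda_\perp)$ diagonal, with $\Lambda$ of size $r$. Put $p=d-r$ and $\varepsilon=\sqrt{d/n}$. Let $\mathbb P_0$ be the law of the training data when $\Lambda_\perp$ is replaced by zero.

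**Lemma C.1** *If $r\ge m+4$, the law of the training data is within total variation distance $C\sqrt n\,\tau$ of $\mathbb P_0$, where $C=C(r,m,\lambda_r)$.*

**Proof.** Split the design of one batch as $(X_U,X_\perp)$. Put $K_0=X_U\Lambda X_U^\top$ and $K_1=X_\perp\Lambda_\perp X_\perp^\top$. Given the design, the two label laws are $\mathcal N(0,K_0+K_1)$ and $\mathcal N(0,K_0)$. If $\nu_i\ge0$ are the eigenvalues of $K_0^{-1}K_1$, their relative entropy is
$$\tfrac12\sum_i\big(\nu_i-\log(1+\nu_i)\big)\le\tfrac14\|K_0^{-1}\|^2(\operatorname{tr}K_1)^2.$$
The two factors are independent, and $\mathbb E(\operatorname{tr}K_1)^2\le3m^2\tau^2$. An inverse Wishart matrix of size $m$ with $r\ge m+4$ degrees of freedom has finite second moments. Sum over the batches and apply Pinsker's inequality. ∎

Under $\mathbb P_0$, the labels do not depend on the last $p$ input coordinates. Therefore
$$u_j=(a_j,s_jg_j),\qquad v_j=(a_j',s_j'g_j').$$
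Here $a_j,a_j'\in\mathbb R^r$, and $s_j,s_j'>0$ are the norms of the two half-batch label vectors divided by $h$. The tuples $(a_j,a_j',s_j,s_j')$ are i.i.d., have all moments, and have a law that depends only on $m$ and $\Lambda$. Let $\mathcal F$ be the $\sigma$-field they generate.

The vectors $g_j,g_j'\in\mathbb R^p$ are i.i.d. standard Gaussian and independent of $\mathcal F$. Collect them as the columns of $G$ and $G'$. Put $c_j=s_js_j'$ and $\Gamma=G\,\mathrm{diag}(c_j)$. The lower right block of $\hat M$ is
$$H=\frac{\Gamma G'^\top+G'\Gamma^\top}{2n}.\tag{C.1}$$

**Proposition C.2** *In the low-rank regime, the following hold for $W=\hat M_+$.*

1. *$\pi(N(\hat M)-d/2)/\sqrt{\log d}\Rightarrow Z$.*
2. *In probability, $\hat\lambda_r\to\lambda_r$, and both $\hat\lambda_{r+1}/\varepsilon$ and $-\hat\lambda_d/\varepsilon$ tend to a positive constant.*
3. *For every $\gamma'<1/2$ there is $c>0$ such that, with probability tending to one, at least $\gamma'd$ eigenvalues exceed $c\varepsilon$.*
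4. *$\varrho=O_P(\log^{-2}d)$.*
5. *$\mathcal T=(1+o_P(1))(\tau+c_0\varepsilon^2)$ for a constant $c_0>0$, and $\mathcal D/\mathcal T\to1/2$ in probability.*

**Proof.** Each claim concerns only the law of $\hat M$, with $\mathcal T$ and $\mathcal D$ evaluated at the true $\Sigma$. By Lemma C.1 we may work under $\mathbb P_0$.

*Step 1: coupling with the GOE.* This is an analogue of the Wishart–GOE comparison at $n\gg d^3$ [Jiang and Li, 2015, Bubeck et al., 2016]. The bilinear form (C.1) allows a direct proof.

Write $\Gamma=S^{1/2}O^\top$, where $S=\Gamma\Gamma^\top$ and $O\in\mathbb R^{n\times p}$ has orthonormal columns. Let $\mathcal G$ be generated by $\mathcal F$, $G$ and $G'(I-OO^\top)$. Then $G_0=G'O$ is standard Gaussian and independent of $\mathcal G$, and
$$2nH=S^{1/2}G_0^\top+G_0S^{1/2}.$$
Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $S$, and put $\bar\mu=\sum_jc_j^2$. Condition on $\mathcal G$ and use an eigenbasis of $S$. The upper triangular entries of $2nH$ are independent centered Gaussians with variances $(\mu_a+\mu_b)(1+\mathbf 1_{a=b})$.

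Since $\mathbb E[\|S-\bar\mu I\|_F^2\mid\mathcal F]=p(p+1)\sum_jc_j^4$, we have
$$p\,\|S/\bar\mu-I\|_F^2=O_P(p^3/n)=o_P(1).\tag{C.2}$$
In particular, $S\succeq\bar\mu I/2$ with probability tending to one. On that event, compare the conditional law of $2nH$ with the law obtained when $S=\bar\mu I$. Using $x-1-\log x\le(x-1)^2$ for $x\ge1/2$, the relative entropy is at most
$$\sum_{a,b}\Big(\frac{\mu_a+\mu_b}{2\bar\mu}-1\Big)^2\le p\,\|S/\bar\mu-I\|_F^2.$$
By (C.2), Pinsker's inequality and maximal coupling, there is a GOE matrix $V$, independent of $\mathcal G$, such that
$$\mathbb P(H=\kappa V)\to1,\qquad \kappa=\frac{\sqrt{2p\bar\mu}}{2n}.$$
The law of large numbers shows that $\kappa/\varepsilon$ tends to a positive constant.

*Step 2: the other blocks.* The upper left block is $\hat M_{11}=\Lambda+O_P(n^{-1/2})$. Column $i$ of $\hat M_{21}$ is
$$b_i=\frac{G\alpha'+G'\alpha}{2n},\qquad \alpha=(s_j'a_{j,i})_{j\le n},\quad\alpha'=(s_ja'_{j,i})_{j\le n}.$$
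Given $\mathcal F$, this is an isotropic Gaussian vector. Thus $\|b_i\|^2/\varepsilon^2$ tends in probability to a positive constant.

The vector $\tilde b_i=b_i-G_0O^\top\alpha/(2n)$ is $\mathcal G$-measurable, so it is independent of $V$. Moreover, $O^\top\alpha=S^{-1/2}\Gamma\alpha$ and
$$\mathbb E[\|\Gamma\alpha\|^2\mid\mathcal F]=p\sum_jc_j^2\alpha_j^2=O_P(pn).$$
Hence $\|O^\top\alpha\|^2=O_P(p)$, and
$$\|b_i-\tilde b_i\|=O_P(p/n)=O_P(\varepsilon^2).\tag{C.3}$$

*Step 3: removing the top eigenspace.* Steps 1 and 2 give $\|\hat M-\mathrm{diag}(\Lambda,0)\|=O_P(\varepsilon)$. By the Davis–Kahan theorem and a polar decomposition, the bottom $p$-dimensional eigenspace of $\hat M$ has an orthonormal basis
$$\hat U_\perp=\begin{pmatrix}-E^\top\\(I-EE^\top)^{1/2}\end{pmatrix},\qquad E\in\mathbb R^{p\times r},\quad\|E\|=O_P(\varepsilon).$$
Multiplying out, $\hat H:=\hat U_\perp^\top\hat M\hat U_\perp=H+O_P(\varepsilon^2)$ in operator norm. The top block of $\hat M\hat U_\perp=\hat U_\perp\hat H$ gives
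$$E\Lambda=\hat M_{21}+O_P(\varepsilon^2).\tag{C.4}$$

By Lemma 3.3(2),
$$\|\hat H-H\|\,\|H^{-1}\|=O_P(\varepsilon d)=o_P(1).$$
Weyl's inequality now shows that each eigenvalue of $\hat H$ is $1+o_P(1)$ times the corresponding eigenvalue of $H$, uniformly. In particular, $N(\hat M)=r+N(V)$ with probability tending to one. Claims 1–3 follow from Lemma 3.3.

Write $\Pi_-(A)$ for the projector onto the negative eigenspace of $A$. Davis–Kahan, applied to the gap around zero, also gives
$$\|\Pi_-(\hat H)-\Pi_-(V)\|=o_P(1).\tag{C.5}$$

*Step 4: the small positive eigenvalues.* Let $\nu_i$ be the eigenvalues of $V$. The semicircle density exceeds $1/4$ on $[0,1]$. By Lemma 3.3(3), with probability tending to one,
$$\sum_{\nu_i>0}\frac1{\nu_i}=\int_0^\infty\frac{\#\{i:0<\nu_i\le x\}}{x^2}\,dx\ge\int_{p^{-1/2}}^1\frac{px/4-2p^{1/4}}{x^2}\,dx\ge\frac{p\log p}8-2p^{3/4}.$$
Lemma 3.3(2) gives $\sum_i\nu_i^{-2}=O_P(p^2)$. The top $r$ weights add only $O_P(1)$ to $\sum_{i\le N}w_i^{-2}$. Step 3 therefore yields claim 4.

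*Step 5: the energies.* With probability tending to one,
$$\mathcal T=\sum_i\lambda_i\|\hat U_\perp^\top e_i\|^2,\qquad\mathcal D=\sum_i\lambda_i\|\Pi_-(\hat H)\hat U_\perp^\top e_i\|^2.$$
Let $z$ be a unit vector independent of $V$. Given the eigenvalues of $V$, orthogonal invariance shows that $\|\Pi_-(V)z\|^2$ has mean $1-N(V)/p$ and variance $O(1/p)$. It thus tends to $1/2$ in $L^1$, and its law does not depend on $z$.

For $i\le r$, (C.3) and (C.4) give $\hat U_\perp^\top e_i=-\tilde b_i/\lambda_i+O_P(\varepsilon^2)$. These terms contribute $(c_0+o_P(1))\varepsilon^2$ to $\mathcal T$. By (C.5) and the independence of $\tilde b_i$ and $V$, they contribute $(c_0/2+o_P(1))\varepsilon^2$ to $\mathcal D$.

For $i>r$, we have $\hat U_\perp^\top e_i=e_{i-r}+O_P(\varepsilon^2)$ uniformly. These terms contribute $(1+o_P(1))\tau$ to $\mathcal T$. By (C.5) and the $L^1$ convergence, they contribute $(1/2+o_P(1))\tau$ to $\mathcal D$. This proves claim 5. ∎

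## D Proofs of the main theorems

**Proof of Theorem 3.1.** With probability tending to one, $\hat\lambda_r>0$. Lemma 3.2 with $N=r$ then gives $\mathcal E_r=\mathcal T(1+\bar\xi)$, where $\mathbb E\bar\xi=r/(t-r-1)$. Hence
$$\mathcal E_r=(1+o_P(1))\mathcal T.\tag{D.1}$$

(a) Put $k=|N(\hat M)-t|$. Proposition C.2 gives $\pi k/\sqrt{\log d}\Rightarrow|Z-\zeta|$. Therefore, in probability, $k\to\infty$, $k/t\to0$ and $k^2\varrho\to0$. With probability tending to one, it also gives $\mathcal T\le3\mathcal D$ and $(\hat\lambda_{r+1}/\hat\lambda_r)^2\operatorname{tr}\Sigma\le C\mathcal D$ for a fixed $C$.

We can thus choose training events, of probability tending to one, on which the hypotheses of Proposition B.1 hold with deterministic rates. That proposition applies to every sequence of weights from these events, so its conclusion is uniform over them. Since $X$ is independent of the training data,
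$$\frac{\mathcal E_d}{\mathcal E_r}=(1+o_P(1))\frac tk\cdot\frac{\mathcal D}{\mathcal T}=(1+o_P(1))\frac d{4k}.$$
The continuous mapping theorem proves (a).

(b) Suppose $\gamma>1/2$. With probability tending to one, $t-N$ is at least a fixed multiple of $d$. Lemma 3.2 then gives
$$\mathbb E[\mathcal E_d\mid\hat M]=\mathcal D\,\frac{t-1}{t-N-1}=O(\mathcal T).$$

Suppose $\gamma<1/2$, and choose $\gamma'\in(\gamma,1/2)$. Claim 3 of Proposition C.2 and the Gaussian singular value bound give $XWX^\top\succeq c'\varepsilon d\,I$ with probability tending to one. Therefore
$$\|(I-\Pi_r)P\|\le w_{r+1}\|X\|^2\|(XWX^\top)^{-1}\|=O_P(1).$$
Since $XP=X$, we have $X\Pi_rP=X-X(I-\Pi_r)P$, which has norm $O_P(\sqrt d)$. The smallest singular value of $X\hat U_r$ is $(1+o_P(1))\sqrt t$, so $\|\Pi_rP\|=O_P(1)$ as well. By Lemma A.1,
$$\mathcal E_d\le2\|I-P\|^2\mathcal T+O_P(\varepsilon^2)=O_P(\mathcal T).$$
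In both cases (D.1) finishes the proof. ∎

**Proof of Theorem 3.4.** (a) Work under $\mathbb P_0$ and condition on $\mathcal F$. The matrix $H$ in (C.1) is the Gram matrix of the $p$ rows of $(G,G')$ under a nondegenerate symmetric form on $\mathbb R^{2n}$. As $p\le2n$, its determinant is a nonzero polynomial in these rows. So $H$ is almost surely invertible. Replacing $G'$ by $-G'$ replaces $H$ by $-H$, and hence $\mathbb E[N(H)\mid\mathcal F]=p/2$.

Changing one row of $(G,G')$ leaves a principal submatrix of size $p-1$ unchanged. By interlacing, it changes $N(H)$ by at most one. McDiarmid's inequality gives
$$\mathbb P_0(|N(H)-p/2|>s\sqrt d)\le2e^{-2s^2}.$$
Interlacing also gives $N(H)\le N(\hat M)\le N(H)+r$. Thus $|N(\hat M)-d/2|\le|N(H)-p/2|+r/2$. If $\tau>0$, apply Lemma C.1.

(b) We have $uv^\top+vu^\top\preceq\frac12(u+v)(u+v)^\top$, so one batch raises the index by at most one. The empty sum has index zero. The strong law gives $\hat M\to\Sigma\succ0$, so the index is eventually $d$. It must therefore take the value $t$.

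At that time, $\mathcal D\ge\sum_{i>t}\lambda_i>0$ by Ky Fan's principle. Apply Lemma 3.2 with $k=0$, and note that $\mathbb E[\chi_t^2/\chi_1^2]=\infty$. ∎

**Proof of Theorem 3.5.** We first show that, for every unit vector $b$ and every $s>0$,
$$\mathbb P(\|(I-P)b\|>s)\le C\sqrt t/s.\tag{D.2}$$
If $W$ has rank less than $t$, apply (A.2) with $\Sigma=bb^\top$. It shows that $\|(I-P)b\|^2$ is stochastically at most $1+\chi_t^2/\chi_1^2$, which gives (D.2).

Otherwise, condition on $y=Xb$ and rotate the rows of $X$ so that $y=\|y\|e_1$. This leaves $P$ unchanged. The first row becomes $x=\|y\|b+g$, where $g$ and the other rows are independent standard Gaussians in $b^\perp$. Let $X'$ contain those other rows, and put
$$W'=W-WX'^\top(X'WX'^\top)^{-1}X'W\succeq0.$$
Block inversion gives $Pb=\|y\|\,W'x/(x^\top W'x)$.

Let $e$ be a top unit eigenvector of $W'$. As in [Drton and Xiao, 2016, Prop. 3.7], use $\|W'x\|^2\le\|W'\|\,x^\top W'x$ and $x^\top W'x\ge\|W'\|(e^\top x)^2$. These give
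$$\|Pb\|\le\|y\|/|e^\top x|.$$
Given $y$ and $X'$, we have $e^\top x\sim\mathcal N(\theta\|y\|,1-\theta^2)$ with $\theta=e^\top b$. Take $s\ge3$ and consider the event $|e^\top x|<\|y\|/s$.

- If $\theta^2\le1/2$, the density is at most one, so the event has probability at most $2\|y\|/s$.
- If $\theta^2>1/2$, the interval lies at distance at least $\|y\|/3$ from the mean. Every Gaussian density is at most $1/(4z)$ at distance $z$ from its mean, so the probability is at most $2/s$.

Since $\mathbb E\|y\|\le\sqrt t$, (D.2) follows after enlarging $C$.

We pass to the Frobenius norm by the device of [Sankar et al., 2006]. Put $A=(I-\Pi_r)\Sigma^{1/2}$, so that $\|A\|_F^2=\mathcal T$. For an independent standard Gaussian vector $z$, (A.1) and (D.2) give
$$\mathbb P(\|(I-P)A\|_F>s)\le12\,\mathbb P(\|(I-P)Az\|>s/\sqrt2)\le C\sqrt{t\mathcal T}/s.$$
Thus $\|(I-P)A\|_F^2\le Ct\mathcal T/\delta^2$ with probability at least $1-\delta/2$.

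If $w_d>0$, then $W\succeq w_dI$ also gives $\|(I-P)A\|_F^2\le\|W_X\|\mathcal T/w_d$. By Lemma A.1, $\|W_X\|\le2\omega/\delta$ with probability at least $1-\delta/2$. Combine these bounds with (A.3) and $\Sigma^{1/2}=A+\Pi_r\Sigma^{1/2}$. ∎

**Proof of Corollary 3.6.** (a) With probability tending to one, the shifted matrix has the same top $r$ eigenvectors as $\hat M$, and hence the same $\mathcal T$. Proposition C.2 gives $w_r\to\lambda_r$, $\omega=O_P(\varepsilon)$, $1/w_d=O_P(1/\varepsilon)$ and $\varepsilon^2=O_P(\mathcal T)$. Apply Theorem 3.5 and (D.1).

(b) Let $W=BB^\top+\Delta_0^2I$. For every unit vector $z$, the norms $\|B^\top z\|$ and $\|B_0^\top z\|$ differ by at most $\Delta_0$. Therefore
$$\Sigma\preceq2W,\qquad W\preceq2\Sigma+3\Delta_0^2I.$$
The first inequality gives $\mathcal E(W)\le2\operatorname{tr}W_X$. The second gives $\sum_{i>r}w_i\le2\tau+3\Delta_0^2d$. The trace bound of Lemma A.1, whose proof does not use $w_r>0$, completes the argument. ∎
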